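# The exact detection boundary for integer integration in functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close to an integer the order of a curve-valued time series can be before fractional integration becomes undetectable. The series may contain any number of memory orders, with no gap between them. Suppose that the curves are smooth and that the highest order carries a share of at least $\kappa$ of the long-run variance. With $T$ observations, the detection boundary is
$$\frac{\operatorname{arccosh}^2(\kappa^{-1/2})}{2(\log T)^2}.$$
Beyond this distance, a test based on the geometric mean of two covariance operators has vanishing errors of both kinds. Within it, an integer-integrated and a fractionally-integrated process can generate identical samples. The order $(\log T)^{-2}$ remains optimal for rough curves and for Gaussian fractional noise. If the two highest orders are separated by a fixed gap $\gamma$, the optimal rate is polynomial, with exponent asymptotic to $\sqrt{8\gamma}$ as $\gamma\to0$.

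## 1 Introduction

Curves recorded over time, such as yield curves and age-specific mortality rates, are often highly persistent. One literature describes this persistence by integer orders of integration (Chang, Kim and Park, 2016; Beare, Seo and Seo, 2017). Another allows fractional orders (Li, Robinson and Shang, 2020, 2023; Seo and Shang, 2024). In both, different directions of the function space may have different orders $d_1>d_2>\cdots$, and the order of the series is $d_1$.

Seo and Shang (2025) asked how to decide whether $d_1$ is an integer. They project the curves on a leading eigenvector and apply a KPSS-type test. Its local alternatives are at distance of order $1/\log T$ from the null, and its analysis keeps $d_1-d_2$ away from zero. Local Whittle methods for curves also begin with a leading principal component (Li, Robinson and Shang, 2021; Seo, Xu and Shang, 2026). Such components separate the orders at the rate $T^{-(d_1-d_2)}$; see Chen and Hurvich (2006), Seo and Shang (2025, Lemma A.1) and Ammon, Hartl and Tschernig (2026). This guarantee is lost as the gap closes.

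A function space has room for arbitrarily many orders, and a gap between them cannot be taken for granted. It is therefore natural to ask what any test can achieve. Minimax rates for a scalar memory parameter are known (Giraitis, Robinson and Samarov, 1997; Soulier, 2009), but we know of no answer for curves with unrestricted orders. We show that the answer is of order $(\log T)^{-2}$, and for smooth curves we find the constant. The optimal test needs no gap, no bound on the number of orders and no estimate of the dominant subspace. We also show that, when there is a small gap, its square root governs the attainable rate.

Several ingredients come from elsewhere.

- Operator scaling of wavelet covariances is the basis of Abry and Didier (2018).
- The operator equation we solve is that of optimal transport between Gaussian laws (see Masarotto, Panaretos and Zemel, 2019).
- The gain from $1/\log T$ to $(\log T)^{-2}$ parallels the gain of the Lanczos method over the power method (Kuczyński and Woźniakowski, 1992). Our trial functions adapt the Chebyshev polynomials used by van Dorsselaer, Hochstenbach and van der Vorst (2000). Lanczos methods have also been applied to noisy sums of exponentials in physics (Hackett and Wagman, 2024).
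- Moment matching is a standard route to lower bounds (see Wu and Yang, 2019).

Two steps are particular to the present problem. We show that a ridge-regularized geometric mean attains the Lanczos accuracy, although covariances from different scales need not commute. We also turn a residue identity into two exactly equivalent time series models, which shows that this accuracy cannot be improved.

Section 2 introduces the model. Section 3 gives the test, the detection boundary and two extensions. Section 4 concludes. All proofs are in the Supplementary Material.

## 2 Preliminary

### 2.1 Notation

Let $\mathcal H$ be a real, separable, infinite-dimensional Hilbert space. We write $x\otimes x=\langle x,\cdot\rangle x$, and $A\le B$ if $B-A$ is nonnegative. The norm of an operator is its operator norm. For a random element, $\|U\|_2=(E\|U\|^2)^{1/2}$. Throughout, $L=\log T$.

For positive invertible operators $A$ and $B$, the unique positive solution $R$ of $RAR=B$ is
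$$G(A,B)=A^{-1/2}(A^{1/2}BA^{1/2})^{1/2}A^{-1/2},$$
the geometric mean of $A^{-1}$ and $B$. It is decreasing in $A$ and increasing in $B$ (Kubo and Ando, 1980), and $G(cA,c'B)=(c'/c)^{1/2}G(A,B)$ for $c,c'>0$.

Define $\pi_k(d)$ by $(1-z)^{-d}=\sum_{k\ge0}\pi_k(d)z^k$. Since $\pi_k(d)=\prod_{i=1}^k\{1+(d-1)/i\}$,
$$|\pi_k(d)|\le C(1+k)^{\operatorname{Re}d-1}\tag{1}$$
uniformly over bounded sets of complex $d$.

### 2.2 Fractionally-integrated functional time series

We observe the initialized curves $X_t=Y_t-Y_0$, $t=1,\dots,T$, where
$$X_t=\sum_{r=1}^t\pi_{t-r}(D)v_r,\qquad v_r=\sum_{k\ge0}\psi_k\varepsilon_{r-k}.\tag{2}$$
The $\psi_k$ are bounded operators, and $D$ is a bounded self-adjoint memory operator (cf. Durand and Roueff, 2022). The model of Seo and Shang (2025) has $D=\sum_{j=1}^Kd_jP_j$ with orthogonal projections $P_j$.

We call the points of the spectrum of $D$ the *orders*. Let $d_1$ be the largest order and $P_1$ the projection on the dominant subspace $\ker(D-d_1I)$. The hypotheses are
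$$H_0:\ d_1\in\mathbb Z\qquad\text{against}\qquad H_1(\delta):\ \operatorname{dist}(d_1,\mathbb Z)\ge\delta .$$
For a class $\mathcal M$ of processes, the minimax risk is
$$\mathcal R_T(\delta,\mathcal M)=\inf_\varphi\Big\{\sup_{\mathcal M\cap H_0}E\varphi+\sup_{\mathcal M\cap H_1(\delta)}E(1-\varphi)\Big\},$$
where $\varphi$ ranges over all tests based on $X_1,\dots,X_T$. A risk of one means that no test improves on a coin toss.

## 3 Testing integer integration

### 3.1 Assumptions

Fix $\kappa\in(0,1)$, $M\ge3$, and a number $M_p\ge2$ for each $p\in(0,1)$. Let $C_\varepsilon$ be the covariance of $\varepsilon_1$, let $\Psi=\sum_k\psi_k$, and let $\Lambda=\Psi C_\varepsilon\Psi^*$ be the long-run covariance.

**Assumption M.** *The process (2) satisfies the following.*

(i) *$\|D\|\le M$ and $\sum_k(1+k)\|\psi_k\|\le M$.*

(ii) *The $\varepsilon_t$, $t\ge1$, are iid and centered, with $E\|\varepsilon_t\|^2\le1$ and $E\langle\varepsilon_t,x\rangle^4\le M(E\langle\varepsilon_t,x\rangle^2)^2$ for all $x\in\mathcal H$. The shocks with $t\le0$ either extend this iid sequence or are all zero.*

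(iii) *$\operatorname{tr}\Lambda\ge1/M$ and $\operatorname{tr}(P_1\Lambda)\ge\kappa\operatorname{tr}\Lambda$.*

Let $\mathcal M_p$ be the class of processes that satisfy Assumption M and $\operatorname{tr}\Lambda^p\le M_p$, and let $\mathcal M_0=\bigcap_{0<p<1}\mathcal M_p$.

Some comments are needed. The summability condition in (i) is that of Seo and Shang (2025). The kurtosis bound in (ii) replaces their moment condition and holds for all Gaussian shocks. Condition (iii) says that the highest order is actually present, with share at least $\kappa$. The index $p$ measures roughness. In $\mathcal M_0$ the eigenvalues of $\Lambda$ decay faster than any power, as they do when $\Lambda$ has a $C^\infty$ kernel on $[0,1]^2$.

The spectrum of $D$ may be infinite and may accumulate at $d_1$. The dominant subspace may have infinite dimension, and $D$ need not commute with $\Lambda$. We put
$$a=\operatorname{arccosh}(\kappa^{-1/2}),\qquad c_\kappa=a^2/2 .$$

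### 3.2 A test that requires no memory gap

Let $\phi(y)=(2\pi)^{-1}\int\hat\phi(x)e^{ixy}dx$, where $\hat\phi\ne0$ is smooth, real, even and supported in $\{1/2\le|x|\le1\}$. Fix $\theta\in(0,1)$ and set
$$N=\lceil L^2\rceil,\qquad h=\theta L/N,\qquad \ell_j=e^{jh}\quad(0\le j\le N).$$
The scales $\ell_j$ run from $1$ to $T^\theta$. Write $\operatorname{avg}$ for the average over integers $s\in[T/3,2T/3]$, and define
$$W_{j,s}=\ell_j^{-1/2}\sum_{t=1}^T\phi\Big(\frac{t-s}{\ell_j}\Big)X_t,\qquad \widehat\Sigma_j=\operatorname{avg}W_{j,s}\otimes W_{j,s}.$$

We show below that $\widehat\Sigma_j$ is close to $\ell_j^D\Sigma\ell_j^D$ for a fixed operator $\Sigma$. Moving up one scale therefore multiplies the covariance on both sides by $R=e^{hD}$. The same holds for any weighted sum over scales, which suggests recovering $R$ as a geometric mean.

For a tolerance $\tau\in(0,1/2)$, put
$$\tilde d=\frac{\log\operatorname{tr}\widehat\Sigma_N}{2\log\ell_N},\qquad w_j=\ell_j^{2-2\tilde d},\qquad\varrho=L^6\tau^{-2},$$
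$$\widehat A=\sum_{j=0}^{N-1}w_j\widehat\Sigma_j+2\varrho I,\qquad\widehat B=\sum_{j=0}^{N-1}w_j\widehat\Sigma_{j+1}+\varrho I .$$
Our estimator is the operator variance ratio
$$\hat d=h^{-1}\log\|G(\widehat A,\widehat B)\|.\tag{3}$$
It requires only matrix computations on the span of the observed curves, and it does not use $\kappa$.

**Proposition 3.1 (A uniform confidence interval).** *Let $p\in(0,1)$, $\theta<1/(1+4p)$, $\tau=L^{-5}$ and $c>c_\kappa/\theta^2$. Then*
$$\inf_{\mathcal M_p}\operatorname{pr}\big\{\hat d-L^{-3}\le d_1\le\hat d+cL^{-2}\big\}\to1 .$$

We reject integer integration when this interval contains no integer. The size tends to zero, and the power tends to one against $H_1(c'L^{-2})$ for every $c'>c$, both uniformly. All integer orders are handled in one step.

**Remark 3.1.** For a single fixed process, no smoothness is needed. The conclusion holds under Assumption M alone if $\theta<1/5$. The proof is the same with $p=1$; see the comment in the proof of Lemma A.2.

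### 3.3 The detection boundary

The next result shows that the constant $c_\kappa$ is imposed by the model.

**Proposition 3.2 (Identical samples).** *Let $c<c_\kappa$ and $n_0\in\{0,1\}$. For all large $T$, there are two Gaussian processes in $\mathcal M_0$, with highest orders $d_-$ and $d_+$, such that*
$$cL^{-2}\le d_+-d_-\le2c_\kappa L^{-2}$$
*and the two samples $(X_1,\dots,X_T)$ are equal almost surely. Either $d_-$ or $d_+$ may be chosen equal to $n_0$. Each process has scalar shocks, a finite-dimensional dominant subspace and $O(\log T)$ distinct orders.*

Together, the two propositions give our main result.

**Corollary 3.1 (The detection boundary).** *For smooth curves,*
$$\mathcal R_T\Big(\frac{c}{(\log T)^2},\mathcal M_0\Big)\to\begin{cases}1&\text{if }0<c<c_\kappa,\\[2pt]0&\text{if }c>c_\kappa.\end{cases}$$
*For $p\in(0,1)$, the risk over $\mathcal M_p$ tends to one if $c<c_\kappa$ and to zero if $c>(1+4p)^2c_\kappa$.*

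**Remark 3.2.** The same constant governs estimation. Over $\mathcal M_0$, confidence intervals for $d_1$ of length $cL^{-2}$ can have coverage tending to one if $c>c_\kappa$. If $c<c_\kappa$, their worst-case coverage is at most $1/2$ for large $T$. Since $c_\kappa\to\infty$ as $\kappa\to0$, the rate $L^{-2}$ is unattainable without a lower bound on the share.

### 3.4 Extensions

#### 3.4.1 Gaussian fractional noise

The processes in Proposition 3.2 have short-run dynamics, zero pre-sample shocks, and orders reaching slightly below $d_1-1$. None of these features is responsible for the logarithmic rate.

**Proposition 3.3.** *Let $p\in(0,1)$ and $n_0\in\{0,1\}$. Let $\mathcal G_p$ consist of the processes in $\mathcal M_p$ for which $v_t$ is Gaussian white noise, $P_1$ has finite rank, and $D$ has finitely many orders, all within $1/3$ of $n_0$. There is $c>0$ such that $\mathcal R_T(cL^{-2},\mathcal G_p)\to1$.*

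The processes constructed in the proof satisfy the model assumption of Seo and Shang (2025). Thus $(\log T)^{-2}$ is the optimal order in that model, for both the I(0) and the I(1) null.

#### 3.4.2 A fixed memory gap

For $\gamma\in(0,1)$, let $\mathcal M_0(\gamma)$ consist of the processes in $\mathcal M_0$ with no order in $(d_1-\gamma,d_1)$. Define
$$\alpha^*(\gamma)=\sup\{\alpha>0:\mathcal R_T(T^{-\alpha},\mathcal M_0(\gamma))\to0\},\qquad s_\gamma=2\sqrt{2\gamma-\gamma^2}.$$

**Proposition 3.4 (The square root of the gap).** *For every $\gamma\in(0,1)$,*
$$\frac{s_\gamma}{1+3s_\gamma}\le\alpha^*(\gamma)\le s_\gamma .$$
*Hence $\alpha^*(\gamma)\sim\sqrt{8\gamma}$ as $\gamma\to0$. Every exponent below the left-hand side is attained by (3), with suitable $\theta$ and $\tau$.*

For $\gamma=0.01$, the optimal exponent lies between $0.15$ and $0.29$, whereas the principal component bound has exponent $0.01$. It is also below the exponent $1/3$ available for a scalar series with Lipschitz short-memory spectral density. Even a fixed gap therefore does not reduce the functional problem to the scalar one.

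## 4 Concluding remarks

Integer integration of a functional time series can be tested uniformly without assumptions on the number or spacing of the lower orders. The attainable resolution is $(\log T)^{-2}$, and for smooth curves its constant depends only on the share of the dominant component.

Three quantities remain undetermined: the constant for rough curves, the constant in the narrower model of Proposition 3.3, and the exact exponent for a given gap. Our tuning constants were chosen for the proofs, and we make no claim about their performance at the sample sizes of current applications.

# Supplementary Material

## A Preliminaries

Constants $C$ and remainder terms are uniform over the class under consideration. A term is *negligible* if it is $O(T^{-m})$ for every $m$. In Lemmas A.1 and A.2, the process belongs to $\mathcal M_p$ and, for some $\eta>0$,
$$\tau^{-2}T^{\theta(1+4p)-1}=O(T^{-2\eta}).\tag{A.1}$$

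**Lemma A.1.** *There is a nonnegative operator $\Sigma$, depending only on the process and on $\phi$, such that:*

(i) *$\operatorname{tr}\Sigma\ge1/C$, $\operatorname{tr}\Sigma^p\le C$ and $\operatorname{tr}(P_1\Sigma)\ge\kappa\operatorname{tr}\Sigma$.*

(ii) *Let $\Sigma_j=\ell_j^D\Sigma\ell_j^D$. With probability tending to one, $|\tilde d-d_1|\le C/L$ and*
$$\pm(\widehat\Sigma_j-\Sigma_j)\le\tau\Sigma_j+6L^3\tau^{-1}\ell_j^{2d_1-2}I\qquad(0\le j\le N).\tag{A.2}$$

**Proof.** For $\ell\ge1$, define the real functions
$$\phi_\ell(d,y)=\frac1{2\pi}\int\{\ell(1-e^{ix/\ell})\}^{-d}\hat\phi(x)e^{ixy}dx,\qquad\phi_\infty(d,y)=\frac1{2\pi}\int(-ix)^{-d}\hat\phi(x)e^{ixy}dx .$$
On the support of $\hat\phi$, the two symbols and their $x$-derivatives are bounded and differ by $O(1/\ell)$. Integration by parts gives, for every $m$ and $|d|\le M$,
$$|\phi_\infty|+|\partial_y\phi_\infty|+\ell|\phi_\ell-\phi_\infty|\le C_m(1+|y|)^{-m}.\tag{A.3}$$
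Set $\Sigma=\int\phi_\infty(D,y)\Lambda\phi_\infty(D,y)\,dy$.

*Part (i).* The function
$$K(d)=\int\phi_\infty(d,y)^2dy=\frac1{2\pi}\int|x|^{-2d}\hat\phi(x)^2dx$$
is positive, and it is increasing because $|x|\le1$ on the support. We have $\operatorname{tr}\Sigma=\operatorname{tr}\{K(D)\Lambda\}\le K(d_1)\operatorname{tr}\Lambda$ and $\operatorname{tr}(P_1\Sigma)=K(d_1)\operatorname{tr}(P_1\Lambda)$. This gives the first and third claims.

Since $|\log(-ix)|\le2$ on the support, $\phi_\infty(d,y)=\sum_nd^nf_n(y)$ with $\|f_n\|_{L^2}\le C2^n/n!$. The Minkowski and Cauchy–Schwarz inequalities give
$$\Sigma\le C\sum_n\frac{2^n}{n!}D^n\Lambda D^n .$$
For $p\le1$, the map $A\mapsto\operatorname{tr}A^p$ is increasing and subadditive on nonnegative operators (McCarthy, 1967). Hence $\operatorname{tr}\Sigma^p\le CM_p\sum_n(2M^2)^{np}/(n!)^p\le C$.

*Part (ii), approximation.* Fix $j$ and write $\ell=\ell_j$. By (1), $\|X_t\|_2\le Ct^M$. As $\ell\le T^\theta$, extending the sum in $W_{j,s}$ to all $t\ge1$ has a negligible effect. Abel summation gives
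$$\sum_{k\ge0}\pi_k(d)\phi(y+k/\ell)=\ell^d\phi_\ell(d,y).$$
Therefore, up to terms of negligible $\|\cdot\|_2$-norm,
$$\ell^{-D}W_{j,s}=\ell^{-1/2}\sum_{r\in\mathbb Z}\phi_\ell\Big(D,\frac{r-s}\ell\Big)v_r,$$
where (A.3) was used to add the terms with $r\le0$.

For any operators $B_r$ and $\alpha_k$, orthogonality of the shocks gives
$$\Big\|\sum_rB_r\sum_k\alpha_k\varepsilon_{r-k}\Big\|_2\le\Big(\sum_k\|\alpha_k\|\Big)\Big(\sum_r\|B_r\|^2\Big)^{1/2}.\tag{A.4}$$
By (A.3) and (A.4), replacing $\phi_\ell$ with $\phi_\infty$ costs $O(1/\ell)$.

Next, $v_r=\Psi\varepsilon_r+\tilde v_{r-1}-\tilde v_r$, where $\tilde v_r=\sum_k\tilde\psi_k\varepsilon_{r-k}$, $\tilde\psi_k=\sum_{i>k}\psi_i$ and $\sum_k\|\tilde\psi_k\|\le M$. Summation by parts, (A.3) and (A.4) show that replacing $v_r$ with $\Psi\varepsilon_r$ also costs $O(1/\ell)$. After a negligible truncation, we obtain
$$\ell^{-D}W_{j,s}=Z_s+e_s,\qquad Z_s=\ell^{-1/2}\sum_{|r-s|\le\ell T^\eta}\phi_\infty\Big(D,\frac{r-s}\ell\Big)\Psi\varepsilon_r,\qquad\|e_s\|_2\le\frac C\ell .$$

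By (A.1), $Z_s$ involves only shocks with $r\ge1$ when $T$ is large. The integrand defining $\Sigma$ has Fourier transform supported in $[-2,2]$. By Poisson summation, its Riemann sum with mesh $1/\ell$ equals $\Sigma$ exactly. Hence $\Sigma-\operatorname{Cov}(Z_s)$ is nonnegative and has negligible trace.

*Part (ii), concentration.* Let $Q=(\Sigma+\ell^{-2}I)^{-1/2}$ and $\xi_s=QZ_s$. A sum of independent centered variables with kurtosis at most $M\ge3$ has kurtosis at most $M$. Applying this to the coordinates of $\xi_s$, and using $x/(x+\ell^{-2})\le(\ell^2x)^p$, we get
$$E\|\xi_s\|^4\le M(E\|\xi_s\|^2)^2\le M(\operatorname{tr}Q\Sigma Q)^2\le C\ell^{4p}.$$
The $\xi_s$ are identically distributed and $2\ell T^\eta$-dependent. The variance of $\operatorname{avg}\xi_s\otimes\xi_s$ in Hilbert–Schmidt norm is therefore at most $C\ell^{1+4p}T^{\eta-1}$.

Now apply Chebyshev's inequality with (A.1), Markov's inequality, and a union bound over the $N+1$ scales. With probability tending to one, for every $j$,
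$$\pm(\operatorname{avg}Z_s\otimes Z_s-\Sigma)\le\frac\tau4(\Sigma+\ell^{-2}I),\qquad\operatorname{avg}\|e_s\|^2\le L^3\ell^{-2}.$$
For real $z$ and $e$ we have $|(z+e)^2-z^2|\le\tau z^2/4+5e^2/\tau$. It follows that
$$\pm(\ell^{-D}\widehat\Sigma_j\ell^{-D}-\Sigma)\le\tau\Sigma+6L^3\tau^{-1}\ell^{-2}I .$$
Multiplying on both sides by $\ell^D$ proves (A.2).

Finally, take $j=N$. Both $\operatorname{avg}\|Z_s\|^2$ and $\operatorname{avg}\|P_1Z_s\|^2$ have means in $[1/C,C]$ and variances $O(T^{\theta+\eta-1})$. Since
$$\|P_1(Z_s+e_s)\|\le\ell^{-d_1}\|W_{N,s}\|\le\|Z_s+e_s\|,$$
we have $\ell_N^{-2d_1}\operatorname{tr}\widehat\Sigma_N\in[1/C,C]$ with probability tending to one. This is the claim about $\tilde d$. ∎

Let $\mathcal Q$ be the set of real exponential sums $q(x)=\sum_{j=0}^{N-1}q_je^{jhx}$, and put $|q|_1=\sum_j|q_j|$. The next lemma reduces the analysis of $\hat d$ to a scalar approximation problem.

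**Lemma A.2.** *There is a probability measure $\nu$ on the spectrum of $D+(1-d_1)I$, with $\nu\{1\}\ge\kappa-o(1)$, such that the following hold for large $T$ on the event in Lemma A.1(ii).*

(i) *$\hat d\le d_1+CL\tau$.*

(ii) *If $\delta\in(0,1)$ and some $q\in\mathcal Q$ satisfies*
$$\int(x-1+\delta)\,q(x)^2\,\nu(dx)>L^9\tau^{-2}|q|_1^2,\tag{A.5}$$
*then $\hat d\ge d_1-\delta-CL\tau$.*

**Proof.** Put $R=e^{hD}$ and
$$S=\sum_{j<N}w_j\Sigma_j,\qquad A=S+2\varrho I,\qquad B=RSR+\varrho I,\qquad R_\varrho=G(A,B).$$
On the given event, $w_j\ell_j^{2d_1-2}\in[1/C,C]$ for all $j$. The additive errors in (A.2), weighted by $w_j$, sum to at most $CL^5/\tau\le\tau\varrho$. Hence $\pm(\widehat A-A)\le\tau A$ and $\pm(\widehat B-B)\le\tau B$. Monotonicity and homogeneity of $G$ yield
$$\big|\hat d-h^{-1}\log\|R_\varrho\|\big|\le2\tau/h\le CL\tau.\tag{A.6}$$

We claim that
$$R-3\varrho A^{-1}\le R_\varrho\le R.\tag{A.7}$$
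Since $\|R-I\|\to0$, the operator $F=RAR-B=\varrho(2R^2-I)$ satisfies $0\le F\le2\varrho I$. Thus $R_\varrho\le G(A,RAR)=R$, which with (A.6) proves (i).

For the lower bound, put $H=R-R_\varrho$ and $J=(R+R_\varrho)/2\ge I/3$. Then
$$HAJ+JAH=RAR-R_\varrho AR_\varrho=F .$$
Define $\tilde A=J^{1/2}AJ^{1/2}$, $\tilde H=J^{-1/2}HJ^{-1/2}$ and $\tilde F=J^{-1/2}FJ^{-1/2}\le6\varrho I$. The identity becomes $\tilde H\tilde A+\tilde A\tilde H=\tilde F$, so
$$\tilde H=\int_0^\infty e^{-t\tilde A}\tilde Fe^{-t\tilde A}dt\le3\varrho\tilde A^{-1}.$$
Multiplying on both sides by $J^{1/2}$ gives $H\le3\varrho A^{-1}$, and (A.7) follows.

The eigenvalues of $\Sigma$ below $1/L$ sum to at most $L^{p-1}\operatorname{tr}\Sigma^p=o(1)$. (This is the only use of $p<1$. For a fixed process the sum tends to zero anyway, which justifies Remark 3.1.) By Lemma A.1(i) and averaging, $\Sigma$ has a unit eigenvector $g$ with eigenvalue at least $1/L$ and $\|P_1g\|^2\ge\kappa-o(1)$. Let $\nu$ be the spectral measure of $D+(1-d_1)I$ at $g$.

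For each $j<N$, we have $A\ge w_jL^{-1}(\ell_j^Dg)\otimes(\ell_j^Dg)$. Therefore $\|A^{-1/2}\ell_j^Dg\|\le CL^{1/2}\ell_j^{d_1-1}$. The vector
$$y=q\big(D+(1-d_1)I\big)g=\sum_jq_j\ell_j^{1-d_1}\ell_j^Dg$$
thus satisfies $\langle A^{-1}y,y\rangle\le CL|q|_1^2$. By (A.7) and convexity of the exponential function,
$$\big\langle(R_\varrho-e^{h(d_1-\delta)}I)y,y\big\rangle\ge he^{h(d_1-\delta)}\int(x-1+\delta)q^2\,d\nu-CL^7\tau^{-2}|q|_1^2 .$$
Since $h\asymp1/L$, condition (A.5) makes the right side positive for large $T$. Hence $\|R_\varrho\|>e^{h(d_1-\delta)}$, and (A.6) proves (ii). ∎

Let $U_{2n}$ be the Chebyshev polynomial of the second kind. It is even, and $U_{2n}(\cosh t)=\sinh\{(2n+1)t\}/\sinh t$. On $[-1,1]$ it satisfies $|U_{2n}|\le2n+1$ and $(1-u^2)U_{2n}(u)^2\le1$.

**Lemma A.3.** *Let $b\in(0,1)$, and let $k,n\ge1$ be integers with $k+n=N-1$. Put $u(x)=\cosh(hx/2)/\cosh(hb/2)$ and $\chi=2N^2e^{-kh}$. There is $q\in\mathcal Q$ such that $|q|_1\le\chi$,*
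$$|q(x)|\le\chi\quad(x\le0),\qquad\big|q(x)-e^{kh(x-1)}U_{2n}(u(x))\big|\le\chi\quad(x\ge0).$$
*Moreover, uniformly in $x,b\in[0,1]$,*
$$u(x)^2-1=(1+o(1))\,h^2(x^2-b^2)/4.\tag{A.8}$$

**Proof.** The function $u(x)^2$ is an affine function of $e^{hx}+e^{-hx}$. Hence $U_{2n}(u(x))=\sum_jg_je^{jhx}$, with real $g_j$ that vanish for $|j|>n$. For purely imaginary $x$ we have $u(x)\in[-1,1]$, so the Fourier coefficients $g_j$ satisfy $|g_j|\le2N$. Take
$$q(x)=e^{-kh}\sum_{j=-k}^ng_je^{(j+k)hx}.$$
For $x\le0$, each retained exponential is at most one. For $x\ge0$, the same is true of each omitted exponential, that is, each with $j<-k$. This proves the three bounds. Finally,
$$u(x)^2-1=\frac{\sinh\{h(x-b)/2\}\,\sinh\{h(x+b)/2\}}{\cosh^2(hb/2)},$$
which gives (A.8). ∎

We now prepare the lower bounds. Fix $\eta\in(0,1/8)$ and $b\in(0,5/4)$. Let $\omega(\zeta)=\sqrt{b^2+\zeta^2}$ be the principal root. It is even and analytic off the rays $\{iy:|y|\ge b\}$. Its real part is continuous on $\mathbb C$ and vanishes on these rays. For $\operatorname{Re}\zeta>0$, the numbers $\omega(\zeta)$ and $\zeta$ lie in the same quadrant, so $|\omega(\zeta)-\zeta|\le b^2/|\zeta|$.

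For small $\eta'>0$, consider the notched disc
$$\Omega=\{|\zeta|<2/\eta\}\setminus\{|\operatorname{Re}\zeta|\le\eta',\ |\operatorname{Im}\zeta|\ge b-\eta'\},$$
with positively oriented boundary $\Gamma$. By the facts just stated, we can fix $\eta'$ so that
$$\operatorname{Re}\omega(\zeta)\le|\operatorname{Re}\zeta|+\eta\qquad(\zeta\in\Gamma).\tag{A.9}$$

Choose $\lambda\in[L,L+C]$ with $|\sin\{2\lambda(b-\eta')\}|=1$. On the horizontal sides of the notches, $|\sinh2\lambda\zeta|=\cosh(2\lambda\operatorname{Re}\zeta)$. On the rest of $\Gamma$, $|\operatorname{Re}\zeta|\ge\eta'$. Hence, for large $T$,
$$|\sinh2\lambda\zeta|\ge T^{2|\operatorname{Re}\zeta|}/4\qquad(\zeta\in\Gamma).\tag{A.10}$$

**Lemma A.4.** *Let*
$$m(\zeta)=\frac{\mu_T}{\Pi(\zeta^2)\sinh2\lambda\zeta},$$
*where $0<\mu_T\to0$ and $\Pi$ is a real polynomial, possibly depending on $T$, with simple positive zeros and $|\Pi(\zeta^2)|\ge1/C$ on $\Gamma$. For a bounded real $d_*$, put $d(\zeta)=d_*+\omega(\zeta)$. Let $\nu_+$ and $\nu_-$ be the positive and negative parts of the real measure*
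$$\sum_{\zeta\in\Omega}\operatorname{Res}(m,\zeta)\,\delta_{d(\zeta)},$$
*and let $d_\pm$ be their rightmost support points. Suppose that the supports lie in $[-M,M]$ and that*
$$d_\pm\ge d_*+1+2\eta,\qquad\nu_\pm(\mathbb R)\to1,\qquad\nu_\pm\{d_\pm\}\ge\kappa\,\nu_\pm(\mathbb R).$$
*Then, for large $T$, there are two Gaussian processes in $\mathcal M_0$ whose sets of orders are the supports of $\nu_+$ and $\nu_-$, and whose first $T$ observations coincide. Both have scalar shocks and finite-dimensional dominant subspaces.*

**Proof.** Choose a measurable function $f$ on $\Gamma$ with $f(\zeta)^2|d\zeta|=(2\pi i)^{-1}m(\zeta)\,d\zeta$. Put $f_k=\pi_k(d(\cdot))f$. The residue theorem gives
$$\int\pi_k\pi_l\,d\nu_+-\int\pi_k\pi_l\,d\nu_-=\int_\Gamma f_kf_l\,|d\zeta| .$$
The left side is real, so the right side equals
$$\int_\Gamma(\operatorname{Re}f_k\operatorname{Re}f_l-\operatorname{Im}f_k\operatorname{Im}f_l)\,|d\zeta| .$$
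Consequently, the two families
$$\Theta_k^+=\pi_k\oplus\operatorname{Im}f_k\in L^2(\nu_+)\oplus L^2(\Gamma),\qquad\Theta_k^-=\pi_k\oplus\operatorname{Re}f_k\in L^2(\nu_-)\oplus L^2(\Gamma)$$
have the same Gram matrix. We realize them as impulse responses.

Let $D^\pm$ be multiplication by the variable on $L^2(\nu_\pm)$, and $d_\pm$ times the identity on $L^2(\Gamma)$. For $0\le k<T$, put
$$\psi_k^+=\mathbf 1_{\{k=0\}}\oplus\operatorname{Im}\{\pi_k(d(\cdot)-d_+)f\},\qquad\psi_k^-=\mathbf 1_{\{k=0\}}\oplus\operatorname{Re}\{\pi_k(d(\cdot)-d_-)f\},$$
and let $\psi_k^\pm=0$ for $k\ge T$. Since $\sum_{i\le k}\pi_{k-i}(d')\pi_i(d-d')=\pi_k(d)$,
$$\sum_{i\le k}\pi_{k-i}(D^\pm)\psi_i^\pm=\Theta_k^\pm\qquad(k<T).$$

By (1) and (A.9), for $k<T$ and $\zeta\in\Gamma$,
$$|\pi_k(d(\zeta)-d_\pm)|\le CT^{|\operatorname{Re}\zeta|}(1+k)^{-2-\eta}.$$
By (A.10), $|f(\zeta)|\le C\mu_T^{1/2}T^{-|\operatorname{Re}\zeta|}$. The powers of $T$ cancel, so the second component of $\psi_k^\pm$ has norm at most $C\mu_T^{1/2}(1+k)^{-2-\eta}$. Therefore
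$$\sum_k(1+k)\|\psi_k^\pm\|\to1,\qquad\Big\|\sum_k\psi_k^\pm\Big\|\to1 .$$

Drive both processes by the same iid $N(0,1)$ shocks for $t\ge1$, with zero shocks for $t\le0$. Scalar shocks are identified with multiples of a fixed unit vector of $\mathcal H$. Each long-run covariance has rank one and trace tending to one. The second components lie in the dominant subspace, so they can only increase its share, which is thus at least $\kappa$.

Finally, replace $L^2(\Gamma)$ by the span of the second components of the $\psi_k^\pm$. The two spaces are now finite-dimensional. Since the Gram matrices agree, they can be embedded isometrically in $\mathcal H$ so that $\Theta_k^+=\Theta_k^-$ for all $k<T$. Extend each $D^\pm$ to the orthogonal complement by its lowest order. Both processes belong to $\mathcal M_0$. For $t\le T$, the observation $X_t=\sum_{k<t}\Theta_k^\pm\varepsilon_{t-k}$ is the same under both. ∎

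## B Proofs

**Proof of Proposition 3.1.** Condition (A.1) holds, and $L\tau=L^{-4}$. By Lemma A.2, it suffices to verify (A.5) for $\delta=c'L^{-2}$, where $c_\kappa/\theta^2<c'<c$.

Apply Lemma A.3 with $b=1-\delta$ and $k=\lceil L^{1/2}/h\rceil$. Then $nh\sim\theta L$, and $\chi$ is smaller than every power of $1/L$. In particular, the right side of (A.5) tends to zero. Also $|U_{2n}(u(x))|\le CN$ on $[0,1]$, by (A.8). Hence
$$\frac{h^2}2\int(x-b)q^2\,d\nu=\int_{[0,1]}\Phi\,d\nu+o(1),\qquad\Phi(x)=\frac{h^2}2(x-b)\,e^{2kh(x-1)}\,U_{2n}(u(x))^2 .$$
We bound $\Phi$ in three regions.

For $0\le x\le b$, (A.8) and the inequality $(1-u^2)U_{2n}^2\le1$ give
$$-\Phi(x)\le(1+o(1))\frac{2e^{2kh(x-1)}}{b+x}\le1+o(1).$$
The last step holds because the fraction is increasing on $[0,1]$ once $2kh\ge1/b$.

For $b\le x\le1$, we have $\Phi(x)\ge0$.

At $x=1$, write $u(1)=\cosh t$. By (A.8), $\sinh^2t\sim h^2\delta/2$, so $(2n+1)t\to\theta\sqrt{2c'}$. Thus $\Phi(1)\to\sinh^2(\theta\sqrt{2c'})$.

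Since $\nu\{1\}\ge\kappa-o(1)$, these bounds give
$$\int_{[0,1]}\Phi\,d\nu\ge\kappa\sinh^2(\theta\sqrt{2c'})-(1-\kappa)-o(1)=\kappa\cosh^2(\theta\sqrt{2c'})-1-o(1).$$
The limit is positive because $\theta\sqrt{2c'}>a$ and $\kappa\cosh^2a=1$. This proves (A.5). ∎

**Proof of Proposition 3.2.** Apply Lemma A.4 with $b=1+2\eta$, $\beta=a/\lambda$ and
$$m(\zeta)=\frac{\kappa\beta\sinh2a}{(\zeta^2-\beta^2)\sinh2\lambda\zeta}.$$
The numerator tends to zero. The residue at each of $\pm\beta$ is $\kappa/2$. The other poles are $\zeta_j=i\pi j/(2\lambda)$, $j\in\mathbb Z$, with residues
$$(-1)^{j+1}\,\frac{2\kappa a\sinh2a}{4a^2+\pi^2j^2}.$$
By the partial fraction expansions of $\tanh$ and $\coth$, their absolute values sum to $\kappa\sinh^2a=1-\kappa$ over odd $j$, and to $\kappa\cosh^2a=1$ over even $j$.

The region $\Omega$ contains exactly the $\zeta_j$ with $|j|<2\lambda(b-\eta')/\pi$. Thus $\nu_+$ and $\nu_-$ have $O(L)$ atoms, and their total masses are at most one and tend to one. Their rightmost atoms are
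$$d_+=d_*+\sqrt{b^2+\beta^2}\ \text{ with mass }\kappa,\qquad d_-=d_*+b\ \text{ with mass }\kappa\,\frac{\sinh2a}{2a}\ge\kappa .$$
Choose $d_*$ so that the desired one of $d_\pm$ equals $n_0$. All atoms lie in $[d_*,d_+]\subset[-M,M]$, so the lemma applies. Finally,
$$d_+-d_-\sim\frac{a^2}{2b\lambda^2}\sim\frac{c_\kappa}{(1+2\eta)L^2},$$
and we take $\eta$ so small that $c_\kappa/(1+2\eta)>c$. ∎

**Proof of Corollary 3.1.** If $c<c_\kappa$, Proposition 3.2 provides a null and an alternative process in $\mathcal M_0\subset\mathcal M_p$ with the same sample. The risk is then one.

If $c>(1+4p)^2c_\kappa$, choose $\theta<1/(1+4p)$ and $c'\in(c_\kappa/\theta^2,c)$. The test based on Proposition 3.1 with constant $c'$ has risk tending to zero over $\mathcal M_p$. For $\mathcal M_0$ and $c>c_\kappa$, take $p$ small enough. ∎

**Proof of Proposition 3.3.** Let $n=\lceil(5+1/p)L/\log2\rceil$. Put $y_j=\cos(j\pi/n)$ for $0\le j\le n$, and $y_*=\cosh(a/n)$. For polynomials $P$ of degree at most $n$, Lagrange interpolation gives
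$$P(y_*)=\sum_{j=0}^n(-1)^jl_jP(y_j),\qquad l_j>0,\qquad l_0=\prod_{j\ge1}\frac{y_*-y_j}{1-y_j}\ge1 .$$
Take $P=1$, and then take $P$ to be the Chebyshev polynomial of the first kind of degree $n$. We find that
$$\sum_{j\text{ even}}l_j=1+\sum_{j\text{ odd}}l_j=\cosh^2(a/2)<1/\kappa .$$
Let $\nu_-$ and $\nu_+$ be the probability measures proportional to $\sum_{j\text{ even}}l_j\delta_{y_j}$ and $\delta_{y_*}+\sum_{j\text{ odd}}l_j\delta_{y_j}$. Their moments agree up to order $n$. Their rightmost atoms have mass at least $\cosh^{-2}(a/2)>\kappa$.

On $L^2(\nu_\pm)\oplus\mathbb R^{T+3}$, let $D^\pm$ be multiplication by $n_0+(y-1)/8$ on the first summand and by $n_0$ on the second. Let
$$v_t=z_t\mathbf 1\oplus\sigma\xi_t,\qquad\sigma^2=(T+3)^{-1/p},$$
where $z_t\sim N(0,1)$ and $\xi_t\sim N(0,I_{T+3})$ are all independent. Embed both spaces in one finite-dimensional subspace $V\subset\mathcal H$, and extend each $D^\pm$ by its lowest order.

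We have $\operatorname{tr}\Lambda^p=2$ and $\operatorname{tr}\Lambda\to1$. With $\psi_0=2I$ and $\varepsilon_t=v_t/2$, both processes lie in $\mathcal G_p$ for large $T$. So do their images under orthogonal maps of $V$. The highest orders are $n_0$ and $n_0+(y_*-1)/8$, which differ by at least $a^2/(16n^2)\ge cL^{-2}$.

Apply the truncated difference of order $n_0$ to the sample. This operation is invertible and commutes with orthogonal maps. The Gram matrix of the resulting $T$ vectors is $E^\pm+\sigma^2\mathcal W$. Here $\mathcal W$ is a standard $T\times T$ Wishart matrix with $T+3$ degrees of freedom, independent of $(z_t)$, and
$$E^\pm_{st}=\sum_{r\le s,\ r'\le t}z_rz_{r'}\int\pi_{s-r}\Big(\frac{y-1}8\Big)\pi_{t-r'}\Big(\frac{y-1}8\Big)\nu_\pm(dy).$$

Since $|\pi_k(d)|\le1$ for $|d|\le1$, each integrand is bounded by one on the complex disc $|y|\le4$. On $|y|\le2$, it is therefore within $2^{-n}$ of its Taylor polynomial of degree $n$. Because the moments agree, the two integrals differ by at most $2^{1-n}$. Hence $\|E^+-E^-\|$ has expectation at most $2^{1-n}T^3$.

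The density of $\mathcal W$ is proportional to $\det(w)e^{-\operatorname{tr}w/2}$ on the positive definite cone and is zero elsewhere. It is locally Lipschitz, and its logarithmic derivative in a symmetric direction $H$ is $\operatorname{tr}\{(w^{-1}-I/2)H\}$. Since $\mathcal W^{-1}$ has mean $I/2$, the derivative of the density has $L^1$-norm at most $T\|H\|$. The total variation distance between the laws of the two Gram matrices is therefore at most
$$\tfrac12T\sigma^{-2}\,2^{1-n}T^3=T^4(T+3)^{1/p}2^{-n}\to0 .$$

Now mix each process over a Haar-distributed orthogonal map of $V$. Two families in $V$ with the same Gram matrix differ by an orthogonal map. Given its Gram matrix, the differenced sample therefore has the same conditional law under both mixtures. The total variation distance between the mixtures tends to zero, so the minimax risk tends to one. ∎

**Proof of Proposition 3.4.** *Attainability.* Let $0<\alpha<s_\gamma/(1+3s_\gamma)$. We can choose $\theta$ and $p>0$ such that
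$$2\alpha+\theta(1+4p)<1,\qquad\alpha<s_\gamma(\theta-\alpha).$$
Take $\tau=\delta=T^{-\alpha}$, so that (A.1) holds. Apply Lemma A.3 with $b=1-\gamma$ and $k=\lceil\alpha L/h\rceil$. Then $\chi\le2N^2\tau$, and the right side of (A.5) is bounded by a power of $L$.

Apart from its atom at $1$, the measure $\nu$ is supported in $[1-2M,b]$, where $|q|\le CN^2$. At $x=1$, use $U_{2n}(\cosh t)\ge e^{2nt}$, (A.8) and $nh\sim(\theta-\alpha)L$. These give
$$q(1)^2\ge T^{s_\gamma(\theta-\alpha)-o(1)}.$$
The contribution $\nu\{1\}\,\delta\,q(1)^2$ thus grows as a positive power of $T$, and (A.5) holds.

By Lemma A.2, $|\hat d-d_1|\le CLT^{-\alpha}$ with probability tending to one, uniformly over $\mathcal M_0(\gamma)$. Rejecting when $\operatorname{dist}(\hat d,\mathbb Z)>L^2T^{-\alpha}$ shows that $\alpha^*(\gamma)\ge\alpha$.

*Impossibility.* Let $\alpha>s_\gamma$ and $\delta=2T^{-\alpha}$. Put $b=1+2\eta-\gamma$ and
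$$\beta_-^2=(1+2\eta)^2-b^2,\qquad\beta_+^2=(1+2\eta+\delta)^2-b^2,\qquad\beta_\pm>0 .$$
As $\eta\to0$, $2\beta_-\to s_\gamma$. Fix $\eta$ so small that $2\beta_-<\alpha$. Apply Lemma A.4 with $d_*=-2\eta$,
$$\Pi(z)=(z-\beta_-^2)(z-\beta_+^2),\qquad\mu_T=\beta_+(\beta_+^2-\beta_-^2)\sinh(2\lambda\beta_+).$$
Here $\mu_T=O(T^{2\beta_--\alpha})\to0$.

The residues at $\pm\beta_+$ equal $1/2$. Those at $\pm\beta_-$ equal
$$-\frac{\beta_+\sinh2\lambda\beta_+}{2\beta_-\sinh2\lambda\beta_-}\to-\frac12 .$$
There are $O(\lambda)$ imaginary poles in $\Omega$, each with residue $O(\mu_T/\lambda)$. They correspond to orders at most $d_*+b=1-\gamma$.

Thus $d_-=1$ and $d_+=1+\delta$, each with mass tending to one, and the remaining mass tends to zero. Lemma A.4 gives two processes in $\mathcal M_0(\gamma)$ with identical samples. Hence $\mathcal R_T(T^{-\alpha},\mathcal M_0(\gamma))=1$ for large $T$, and $\alpha^*(\gamma)\le s_\gamma$. ∎
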